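# The Posterior Predictive Variance Can Rank Test Points Backwards: Sharp Limits on Selective Prediction in Random Features Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Baek, Berchuck and Mukherjee showed that the posterior predictive variance of random features regression, averaged over test inputs, matches the risk in two limiting regimes. We determine how far this agreement extends from the average to individual inputs. For linear targets in dimension $d$, we compute the limiting correlation between the predictive variance and the pointwise risk at every width, sample size and ridge penalty. We also prove a lower bound, with its exact constant, on the risk of any rule that selects test inputs without using the training labels. The predictive variance achieves a fraction of the best possible gain equal to that correlation.

In the optimally tuned wide regime the fraction tends to $1$. In the large sample regime it can be negative: for ReLU features this happens below a critical width of about $6.72d$. Keeping only the most confident predictions then increases the risk. With leaky ReLU features the fraction can be arbitrarily close to $-1$.

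## 1 Introduction

An uncertainty estimate is usually wanted for a decision about one input: whether to trust a prediction or to abstain. It must therefore be larger where the error is larger. Having the right size on average is a separate property.

The random features (RF) model of Rahimi and Recht (2007) allows such questions to be answered exactly. Mei and Montanari (2022) found its limiting risk when the dimension $d$, the width $N$ and the sample size $n$ grow proportionally. Baek et al. (2023) found the limit of its posterior predictive variance (PPV), averaged over test inputs. At the risk-optimal penalty, and after subtracting the noise variance, the two limits agree in two regimes. One is $N/d\to\infty$ at low signal-to-noise ratio, and the other is $n/d\to\infty$.

This paper asks whether those agreements say anything about which inputs have large error. We show:

1. The PPV and the pointwise risk vary across inputs on the scale $d^{-1/2}$. They are jointly Gaussian in the limit, with an explicit correlation $\gamma$.
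2. A rule that keeps a fraction $p$ of inputs without using the labels lowers the risk by at most an explicit amount, of order $\sqrt{\log(1/p)/d}$ for small $p$. The bound is attained, and selection by the PPV achieves exactly $\gamma$ times it.
3. In the second regime of agreement, $\gamma$ is negative for ReLU features below a critical width. With leaky ReLU features it can approach $-1$, so the PPV can be nearly the worst rule in its class.
4. In the first regime of agreement, $\gamma\to1$.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results, Section 4 discusses their scope, and the appendix contains the proofs.

## 2 Background on Random Features Model

The inputs $x_1,\dots,x_n$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and they form the rows of $X$. The labels are
$$y_i=f(x_i)+\epsilon_i,\qquad f(x)=\langle\beta,x\rangle,\qquad \|\beta\|=F_1>0.$$
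The noise is i.i.d. and centered, with variance $\tau^2\ge0$ and a finite fourth moment. The signal-to-noise ratio is $\rho=F_1^2/\tau^2$. A subscript $x$, as in $\mathbb E_x$, means that only a fresh uniform input is random.

### 2.1 Ridge Regression and Its Bayesian Model

Let $\Theta$ have independent uniform unit vectors $\theta_1,\dots,\theta_N$ as its rows. Put $z(x)=\sigma(\Theta x)$, and let $Z$ have rows $z(x_i)^T$. For $\lambda>0$ define
$$H=\big(Z^TZ+(Nn\lambda/d)I\big)^{-1},\qquad \hat f(x)=z(x)^THZ^Ty,\qquad l(x)=z(x)^THz(x).$$
In the conjugate Gaussian model of Baek et al. (2023), the posterior predictive has mean $\hat f(x)$ and variance
$$s^2(x)=\phi^{-1}\big(1+l(x)\big).$$
They estimate the scalar $\phi>0$ from the data. Its value does not affect how $s^2$ orders the inputs.

### 2.2 Selective Risk

For a region $\mathcal A$ of the sphere, define
$$R_{RF}(\mathcal A)=\mathbb E_x\big[(f(x)-\hat f(x))^2\mid x\in\mathcal A\big].$$
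The usual risk $R_{RF}$ corresponds to the whole sphere. Both are realized errors of the fitted predictor.

We call $\mathcal A$ *label-free* if it is a function of $(X,\Theta)$. Examples include regions defined by leverage, by distance to the training set, or by the posterior variance of any fixed Gaussian process.

Let $\mathcal A_p$ be the fraction $p$ of inputs with the smallest PPV, with ties broken by $\langle\theta_1,x\rangle$. This region is label-free. By rotation invariance, the law of $R_{RF}(\mathcal A_p)-R_{RF}$ is the same for every direction of $\beta$. We therefore take that direction to be uniform and independent of everything else. All statements about $\mathcal A_p$ then also hold for each fixed $\beta$.

The *pointwise risk* is
$$r(x)=\mathbb E\big[(f(x)-\hat f(x))^2\mid X,\Theta\big].$$

### 2.3 Previous Works

The closest work is Baek et al. (2023), which compares averages over $x$. Caprio et al. (2026) extend its variance asymptotics to contaminated priors and likelihoods. Popa et al. (2026) compare the first-order widths of Bayesian and conformal intervals in ridge regression. Clarté et al. (2023) find the joint law of predicted and true class probabilities in RF classification, where confidence varies at order one. In regression, the PPV at a typical input is constant to first order, so first-order formulae do not determine the ranking it induces. The central limit theorem of Li et al. (2021) concerns variation across training sets, whereas ours concerns variation across test inputs.

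It is known that finite feature expansions can give misleading variances away from the data (Rasmussen and Quiñonero-Candela, 2005), an effect that Wang et al. (2018) call variance starvation. Dern et al. (2024) show that the variance of RF ensembles can differ from the Gaussian process variance. Our reversal concerns inputs drawn from the training distribution and has an exact phase boundary. The principle that optimal abstention thresholds the conditional error is standard; see Zaoui et al. (2020).

The proofs use leave-one-out calculations in the manner of Louart et al. (2018), and the Gaussian covariance identity as used by Chatterjee (2009) and Nourdin and Viens (2009). Fan et al. (2026) bound the higher cumulants of RF vectors to prove local laws. Here the fourth cumulants enter at leading order, and Lemma 3 computes their contribution.

## 3 Results

### 3.1 Asymptotic Characterization

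**Assumption 1.** As $d\to\infty$, $N/d\to\psi_1\in(0,\infty)$ and $n/d\to\psi_2\in(0,\infty)$. The penalty $\lambda>0$ is fixed.

**Assumption 2.** The activation $\sigma$ is Lipschitz, and continuously differentiable outside a finite set. For a standard normal $G$, put $\mu_0=\mathbb E\sigma(G)$, $\mu_1=\mathbb E[G\sigma(G)]$ and $\mu_*^2=\operatorname{Var}\sigma(G)-\mu_1^2$. We assume $\mu_1,\mu_*>0$.

Write
$$\zeta=\mu_1/\mu_*,\qquad \eta=\psi_1\psi_2\lambda/\mu_*^2,\qquad w(t)=(\sigma(t)-\mu_0-\mu_1t)/\mu_*.$$
Let $\pi_1$ and $\pi_2$ be the Marchenko–Pastur limits of the spectra of $\Theta^T\Theta$ and $\Theta\Theta^T$. The law $\pi_1$ has mean and variance $\psi_1$, and $\psi_1\pi_2=\pi_1+(\psi_1-1)\delta_0$.

For a $2\times2$ matrix function $M(\omega)$, set
$$\langle M\rangle=\int M_{11}\,d\pi_1+\psi_1\int M_{22}\,d\pi_2,$$
$$\alpha(M)=\Big(\int M_{11}\,d\pi_1,\ \int(\omega-\psi_1)M_{11}\,d\pi_1,\ \int\sqrt\omega\,M_{12}\,d\pi_2,\ \int M_{22}\,d\pi_2\Big).$$
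For $\alpha\in\mathbb R^4$, let
$$h_\alpha(t)=2\alpha_3\,t\,w(t)+\alpha_4(w(t)^2-1),\qquad \ell_\alpha=\tfrac12\mathbb E[h_\alpha(G)(G^2-1)].$$
Define the bilinear forms
$$\mathcal N(\alpha,\alpha')=-2\alpha_1\alpha_1'+2(\ell_\alpha\alpha_2'+\ell_{\alpha'}\alpha_2)+\psi_1\big(\mathbb E[h_\alpha(G)h_{\alpha'}(G)]-4\alpha_3\alpha_3'-2\alpha_4\alpha_4'\big),$$
$$\mathcal C(M,M')=2\langle MM'\rangle+\mathcal N(\alpha(M),\alpha(M')).$$

Next let $\mathbf v=(\zeta\sqrt\omega,1)^T$ and $\Pi=\operatorname{diag}(1,0)$. For $u\ge0$, define $b_u>0$ and $P_u$ by
$$\Lambda_u=\frac{\mathbf v\mathbf v^T}{\eta}+uF_1^2\Pi,\qquad P_u=I-(I+b_u\Lambda_u)^{-1},\qquad (1+u\tau^2)b_u+\langle P_u\rangle=\psi_2.\tag{1}$$
As a function of $b_u$, the left side of the last equation starts at $0$ and has derivative at least $1$. The solution is therefore unique and smooth in $u$. Finally, put
$$K(u,v)=\frac1{b_ub_v}\left[\mathcal C(P_u,P_v)+\frac{2\langle P_uP_v\rangle^2}{\psi_2-\langle P_uP_v\rangle}\right],\qquad K_{ij}=\partial_u^i\partial_v^jK(0,0).\tag{2}$$

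**Proposition 1.** *Under Assumptions 1 and 2, $K_{00}>0$ and $K_{11}>0$. Given $(X,\Theta)$, the law of*
$$\sqrt d\,\big(l(x)-\mathbb E_xl,\ r(x)-\mathbb E_xr\big)$$
*converges in probability, together with its second moments, to the centered Gaussian law with covariance $(K_{ij})_{i,j\in\{0,1\}}$. In particular,*
$$\operatorname{Corr}_x\big(s^2(x),r(x)\big)\xrightarrow{P}\gamma:=\frac{K_{01}}{\sqrt{K_{00}K_{11}}}.$$

The next result concerns the realized error and reaches far into the tails. Let $e(p)=\varphi(\Phi^{-1}(p))/p$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. As $p\to0$, $e(p)\sim\sqrt{2\log(1/p)}$.

**Proposition 2.** *Under Assumptions 1 and 2, let $p=p_d$ satisfy $\limsup p_d<1$ and $\log(1/p_d)=o(d)$.*

1. *Every sequence of label-free regions with $\mathbb P_x(\mathcal A)\ge p$ satisfies*
$$|R_{RF}(\mathcal A)-R_{RF}|\le\big(\sqrt{K_{11}}+o_P(1)\big)\frac{e(p)}{\sqrt d}.$$
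*The bound is attained, with either sign, by a level set of $r$.*
2. *Selection by the PPV gives*
$$R_{RF}(\mathcal A_p)-R_{RF}=-\big(\gamma\sqrt{K_{11}}+o_P(1)\big)\frac{e(p)}{\sqrt d}.$$
3. *For exponentially small fractions, and every $\varepsilon>0$,*
$$\lim_{c\downarrow0}\limsup_{d\to\infty}\mathbb P\left(\left|\frac{R_{RF}(\mathcal A_{\exp(-cd)})-R_{RF}}{\sqrt{2c}}+\gamma\sqrt{K_{11}}\right|>\varepsilon\right)=0.$$

A label-free rule must therefore discard all but an exponentially small fraction of inputs to lower the risk by a constant. When $\gamma<0$, doing so with the PPV, at a small exponential rate, raises the risk by a constant.

### 3.2 Comparison with Agreement on Average

All limits in this section are taken after $d\to\infty$.

We begin with the large sample regime, where the optimal penalty vanishes. Consider $\sigma(t)=\max(t,\kappa t)$ with $0\le\kappa<1$, so that $\kappa=0$ is ReLU. For these activations,
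$$\zeta^2=\frac\pi{\pi-2}\Big(\frac{1+\kappa}{1-\kappa}\Big)^2,\qquad \nu:=\mathbb Ew(G)^4-3=\frac{8(\pi-3)}{(\pi-2)^2}.$$
Let $m,q\in(0,1)$ solve
$$q=(1+\zeta^2m)^{-1},\qquad 1-m=\psi_1(1-q),\tag{3}$$
and put $m_2=m^2/(m+q-mq)$. Define
$$\begin{aligned}
U&=(1-m)\,m_2\,\big(2+12q^2-\nu q^2/m\big),\\
V&=2\psi_1-2(1-m)^2+12qm(1-m)+\nu\psi_1q^2,\\
W&=2m_2(1-m_2)+\frac{(m-m_2)^2}{\psi_1}\Big(\nu+\frac8{\zeta^2}-\frac{4m(1+q)}q\Big).
\end{aligned}$$
Let $\psi_c$ be the unique value of $\psi_1$ at which $12m+2m(1+\zeta^2m)^2=\nu$.

**Proposition 3.** *For these activations and $\psi_2>\psi_1$, the limit $\gamma_0=\lim_{\lambda\downarrow0}\gamma$ exists.*

1. *We have $\gamma_0<0$ if and only if*
$$F_1^2U>(F_1^2m+\tau^2)\left(\frac V{\psi_2-\psi_1}+\frac{2\psi_1^2}{(\psi_2-\psi_1)^2}\right).\tag{4}$$
*If $\psi_1<\psi_c$, then at every noise level (4) holds exactly when $\psi_2$ exceeds a finite threshold. If $\psi_1\ge\psi_c$, it never holds.*
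2. *If $\psi_1<\psi_c$, then $\lim_{\psi_2\to\infty}\gamma_0=-U/\sqrt{VW}<0$.*
3. *If $\psi_1<1$, then $\lim_{\kappa\uparrow1}\lim_{\psi_2\to\infty}\gamma_0=-1$.*

Items 2 and 3 concern the limit in which Proposition 4(2) of Baek et al. gives exact agreement on average. That agreement cannot be strengthened even to a nonnegative association between the variance and the error.

The wide regime behaves differently. There, the critical ratio and the optimal penalty of Mei and Montanari (2022) reduce to $\rho_*=\zeta^2$ and $\lambda^{opt}=(\mu_1^2/\rho-\mu_*^2)/\psi_2$.

**Proposition 4.** *Let $\sigma$ satisfy Assumption 2.*

1. *If $\rho<\zeta^2$ and $\lambda=\lambda^{opt}$, then $\lim_{\psi_1\to\infty}\gamma=1$.*
2. *Fix $\lambda>0$ and $\psi_2\le1/2$. For all sufficiently small $\rho$, $\lim_{\psi_1\to\infty}\gamma<0$.*

So the PPV attains the bound of Proposition 2 in the optimally tuned wide limit. Without tuning, overparameterized models can also rank inputs backwards.

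### 3.3 Numerical Values

For ReLU, $\psi_c\approx6.72$. The table gives further values, evaluated from the formulae above and not from simulation.

| $\psi_1$ | Threshold for $\psi_2$ in (4), with $\tau=0$ | $\lim_{\psi_2\to\infty}\gamma_0$ |
|---|---|---|
| $0.5$ | $2.66$ | $-0.78$ |
| $1$ | $3.57$ | $-0.63$ |
| $3$ | $13.4$ | $-0.18$ |

The reversal occurs at moderate sample sizes. Figure 1(a) of Baek et al. uses ReLU, a noiseless linear target, a negligible penalty and $\psi_2=3$. In that setting the limiting ranking is already reversed at $\psi_1=1/2$.

## 4 Discussion

The two regimes of agreement look alike on average but can have opposite pointwise behavior. We close with the mechanism and the limits of the analysis.

**Why the Sign Changes.** For intuition, take a linear activation, $N<d$ and abundant data. The PPV increases with the squared norm of the part of $x$ inside the span of the $\theta_j$. The risk increases with the squared norm of the part outside it. On the sphere these two squared norms sum to $d$. Formula (4) weighs this effect, modified by the nonlinearity, against the estimation error, which the PPV does track.

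**Gaussian Equivalence Is Not Enough.** Replacing $(x,w(\Theta x))$ by a standard Gaussian vector preserves the limiting risk but removes the term $\mathcal N$. In Proposition 3 this would give $U=0$ and a positive correlation at every finite $\psi_2>\psi_1$. The true sign depends on the normalization of the inputs and on fourth moments of the activation.

**Scope.** We treat linear targets and Lipschitz activations, a smaller class than that of Baek et al. The fixed input norm matters, since a fluctuating norm would add a term to $\mathcal N$. The lower bound also needs the restriction to label-free rules: if $\tau=0$ and $n\ge d$, the labels determine $\beta$, and hence the error at every input.

## References

- Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1.
- Baek, Y., Berchuck, S. I. and Mukherjee, S. (2023). Asymptotics of Bayesian uncertainty estimation in random features regression. arXiv:2306.03783.
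- Caprio, M., Papagiannouli, K., Chau, S. L. and Mukherjee, S. (2026). Robust predictive uncertainty and double descent in contaminated Bayesian random features. arXiv:2602.19126.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- Clarté, L., Loureiro, B., Krzakala, F. and Zdeborová, L. (2023). On double-descent in uncertainty quantification in overparametrized models. *AISTATS*.
- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.
- Dern, N., Cunningham, J. P. and Pleiss, G. (2024). Theoretical limitations of ensembles in the age of overparameterization. arXiv:2410.16201.
- Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
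- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.
- Li, Z., Xie, C. and Wang, Q. (2021). Asymptotic normality and confidence intervals for prediction risk of the min-norm least squares estimator. *ICML*.
- Louart, C., Liao, Z. and Couillet, R. (2018). A random matrix approach to neural networks. *Ann. Appl. Probab.* 28.
- Mei, S. and Montanari, A. (2022). The generalization error of random features regression: precise asymptotics and the double descent curve. *Comm. Pure Appl. Math.* 75.
- Nourdin, I. and Viens, F. (2009). Density formula and concentration inequalities with Malliavin calculus. *Electron. J. Probab.* 14.
- Popa, L., Basu, S. and Wells, M. T. (2026). Uncertainty quantification of next generation reservoir computing with applications to memory-driven dynamical systems. arXiv:2609.32169.
- Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.
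- Rasmussen, C. E. and Quiñonero-Candela, J. (2005). Healing the relevance vector machine through augmentation. *ICML*.
- Wang, Z., Gehring, C., Kohli, P. and Jegelka, S. (2018). Batched large-scale Bayesian optimization in high-dimensional spaces. *AISTATS*.
- Zaoui, A., Denis, C. and Hebiri, M. (2020). Regression with reject option and application to kNN. *NeurIPS*.

## Appendix A: Proofs

Constants $C,c>0$ do not depend on $d$. A sequence of matrices is *bounded* if its operator norms are $O(1)$. We write $\circ$ for entrywise products and powers, and put $\Gamma=\Theta\Theta^T$ and $\varepsilon_d=d^{-1/3}$.

We use the following properties of $\Theta$, the last for every continuous $g$:
$$\|\Theta\|\le C,\quad \max_{i\ne j}|\Gamma_{ij}|\le\varepsilon_d,\quad \frac1N\Big\|\sum_j\theta_j\Big\|^2\to1,\quad \frac1N\sum_j\Big(g(\Gamma)_{jj}-\int g\,d\pi_2\Big)^2\to0.\tag{5}$$
The bounds hold with probability tending to one, and the limits hold in probability. The first three are standard. For the last, take $g(\omega)=c/(c+\omega)$ with rational $c>0$. The Schur complement formula gives
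$$g(\Gamma)_{jj}=\Big[1+\theta_j^T\Big(cI+\sum_{i\ne j}\theta_i\theta_i^T\Big)^{-1}\theta_j\Big]^{-1}.$$
This converges in $L^2$ to a constant, by concentration of quadratic forms and the Marchenko–Pastur theorem. These functions $g$ span a dense subspace of the continuous functions on any interval $[0,C]$.

Convergence in probability can be checked along almost surely convergent subsequences. We may therefore treat $\Theta$ as a deterministic sequence satisfying (5).

We also use the following consequence of the logarithmic Sobolev inequality (Aida and Stroock, 1994). For the standard Gaussian law, and for the uniform law on the sphere of radius $\sqrt d$,
$$\|F-\mathbb EF\|_{L^k}\le C\sqrt k\,\big\|\,\|\nabla F\|\,\big\|_{L^k},\qquad k\ge2.\tag{6}$$

### Proof of Proposition 1

Put $\xi(x)=(x,w(\Theta x))\in\mathbb R^{d+N}$ and $\xi_+=(1,\xi)$. For symmetric $D$, let $Q_D=\xi_+^TD\xi_+$. Forms in $\xi$ are included by padding with zeros. The map $\xi_+$ is $C$-Lipschitz on $\mathbb R^d$, and $\|\xi_+(x)\|\le C(\sqrt d+\|x\|)$.

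Both $l$ and $r$ are quadratic forms of this kind. Lemmas 1–3 describe such forms in general, and Lemma 4 evaluates the traces we need.

**Lemma 1.**

*(a) $\|\mathbb E_x\xi\|=O(1)$ and $\|\mathbb E_x\xi\xi^T-I\|_F=o(\sqrt d)$.*

*(b) For $k\ge2$ and every vector $a$, $\|a^T\xi_+\|_{L^k}\le C\sqrt k\|a\|$. Also $\|Q_D-\mathbb E_xQ_D\|_{L^k}\le Ck\|D\|_F$.*

*(c) For bounded $D$, let*
$$\operatorname{osc}_\delta(x)=d^{-1/2}\sup_{\|x'-x\|\le\delta\sqrt d}\|\nabla Q_D(x')-\nabla Q_D(x)\|,$$
*where $x'$ ranges over $\mathbb R^d$ and $w'$ is set to zero at its exceptional points. Then $\lim_{\delta\downarrow0}\limsup_d\mathbb E_x\operatorname{osc}_\delta^2=0$.*

*Proof.* (a) Put $t_j=\langle\theta_j,x\rangle$. Expansion in spherical harmonics gives
$$\mathbb E_x[w(t_i)w(t_j)]=\sum_{k\ge0}c_k^2\,\mathsf G_k(\Gamma_{ij}).$$
Here the $\mathsf G_k$ are Gegenbauer polynomials with $\mathsf G_k(1)=1$, and $c_0=\mathbb Ew(t_1)$, $c_1=\mathbb E[t_1w(t_1)]$. Coupling $x=\sqrt d\,g/\|g\|$ with a standard Gaussian $g$ shows that $c_0,c_1=O(d^{-1/2})$ and $\sum_kc_k^2\to1$.

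Laplace's formula states that $\mathsf G_k(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,Y)^k$, where $Y$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Hence $|\mathsf G_k(t)|\le t^2+1/(d-1)$ for $k\ge2$. The entries with $i\ne j$ are thus $O(\Gamma_{ij}^2+1/d)$, and their squares sum to $O(\varepsilon_d^2d+1)$. The remaining blocks are $\mathbb E_xxx^T=I$ and $\mathbb E_x[x\,w(t_j)]=c_1\theta_j$.

(b) The first bound follows from (6) and (a). Minkowski's inequality then gives $\big\|\,\|D\xi_+\|\,\big\|_{L^k}\le C\sqrt k\|D\|_F$. Since $\|\nabla Q_D\|\le C\|D\xi_+\|$, a second use of (6) finishes the proof.

(c) Let $(D\xi_+)_1$ and $(D\xi_+)_2$ be the blocks of $D\xi_+$ corresponding to $x$ and $w$. Then
$$\nabla Q_D=2(D\xi_+)_1+2\Theta^T\big(w'(\Theta x)\circ(D\xi_+)_2\big).$$
The change in the gradient is therefore at most
$$C\delta\sqrt d+C\|w'(\Theta x')-w'(\Theta x)\|_{\ell^4}\|D\xi_+(x)\|_{\ell^4}.$$
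By (b), $\mathbb E_x\|D\xi_+\|_{\ell^4}^4\le Cd$. At most $C\delta d$ coordinates of $\Theta(x'-x)$ exceed $\sqrt\delta$ in size, so
$$\|w'(\Theta x')-w'(\Theta x)\|_{\ell^4}^4\le C\delta d+\sum_j\sup_{|t-t_j|\le\sqrt\delta}|w'(t)-w'(t_j)|^4.$$
Each supremum is bounded and tends to zero with $\delta$ for almost every $t_j$. The law of $t_j$ tends to the normal law in total variation. Dominated convergence and Cauchy–Schwarz give the claim. ∎

**Lemma 2.** *If $D$ is bounded and $t=t_d\to0$, then*
$$\log\mathbb E_xe^{t(Q_D-\mathbb E_xQ_D)}=\tfrac12t^2\big(\operatorname{Var}_xQ_D+o(d)\big)+o(1).$$

*Proof.* Let $g$ be standard Gaussian in $\mathbb R^d$, and let $F(g)$ be the centered version of
$$Q_D\big(\sqrt d\,g/\max(\|g\|,\sqrt d/2)\big).$$
Then $|F|\le Cd$ and $\|\nabla F\|\le C\sqrt d$. The argument of $Q_D$ equals the uniform vector $\sqrt d\,g/\|g\|$ outside an event of probability $e^{-cd}$. Since $t\to0$, it suffices to prove the claim for $F$.

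Let $g'$ be an independent copy of $g$, and put
$$J(g,g')=\int_0^1\big\langle\nabla F(g),\nabla F(ug+\sqrt{1-u^2}\,g')\big\rangle\,du.$$
The Gaussian covariance identity gives
$$\mathbb EJ=\operatorname{Var}F,\qquad \mathbb E[Fe^{tF}]=t\,\mathbb E[Je^{tF}].$$
Also $|J|\le Cd$.

Fix $\varepsilon>0$. Lemma 1(c) carries over to $\nabla F$. Indeed, near any $g$ with $\|g\|\ge3\sqrt d/4$, the radial projection has a bounded Jacobian that changes by $O(\delta)$ over distance $\delta\sqrt d$. By Markov's inequality, there is thus a $\delta>0$ with the following property for large $d$. On a set $\mathcal T$ of probability at least $3/4$, every displacement of $(g,g')$ of length at most $\delta\sqrt d$ changes $J$ by at most $\varepsilon d$.

Let $J_0$ be a median of $J$. The sets $\mathcal T\cap\{J\le J_0\}$ and $\mathcal T\cap\{J\ge J_0\}$ each have probability at least $1/4$. By Gaussian concentration (Ledoux, 2001), their $\delta\sqrt d$-neighborhoods each have probability at least $1-4e^{-\delta^2d/4}$. On the intersection of the two neighborhoods, $|J-J_0|\le\varepsilon d$. Hence, for large $d$,
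$$\mathbb P\big(|J-\operatorname{Var}F|>3\varepsilon d\big)\le8e^{-\delta^2d/4}.$$

Tilting by $e^{tF}$ multiplies this probability by at most $e^{C|t|d}$. Since $\varepsilon$ is arbitrary, uniformly for $|t|\le|t_d|$,
$$\frac{d}{dt}\log\mathbb Ee^{tF}=t\,\frac{\mathbb E[Je^{tF}]}{\mathbb Ee^{tF}}=t\big(\operatorname{Var}F+o(d)\big).$$
Integrating in $t$ proves the lemma. ∎

Let $D$ be a bounded symmetric matrix with blocks $D_{11},D_{12},D_{22}$ corresponding to $\xi=(x,w)$. We say that $D$ has *profile* $\alpha\in\mathbb R^4$ if
$$\tfrac1d\operatorname{tr}D_{11}\to\alpha_1,\qquad \tfrac1d\operatorname{tr}\big(D_{11}(\Theta^T\Theta-\psi_1I)\big)\to\alpha_2,$$
$$\tfrac1N\sum_j\big((\Theta D_{12})_{jj}-\alpha_3\big)^2\to0,\qquad \tfrac1N\sum_j\big((D_{22})_{jj}-\alpha_4\big)^2\to0.$$

**Lemma 3.** *If $D$ has profile $\alpha$, then $\operatorname{Var}_x(\xi^TD\xi)=2\|D\|_F^2+d\,\mathcal N(\alpha,\alpha)+o(d)$.*

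*Proof.* Write $Q=\xi^TD\xi$.

*Step 1: passing to Gaussian inputs.* Write a standard Gaussian vector as $g=\varrho x$, with $\varrho=\|g\|/\sqrt d$ independent of $x$. The event $|\varrho-1|>d^{-1/4}$ has probability $O(e^{-c\sqrt d})$ and is negligible below.

Uniformly over the other values of $\varrho$, (6) and Lemma 1(c) give
$$\operatorname{Var}_x\big(Q(\varrho x)-Q(x)\big)=o(d),\qquad \partial_\varrho\mathbb E_xQ(\varrho x)=\mathbb E_x\langle x,\nabla Q(x)\rangle+o(d).$$
Moreover, $2d(\varrho-1)=\|g\|^2-d+O_{L^2}(1)$. Hence, for some constant $c_d=O(1)$,
$$Q(g)=Q(x)+c_d(\|g\|^2-d)+o_{L^2}(\sqrt d).$$
Up to $o(d)$, then, $\operatorname{Var}_xQ$ is the squared $L^2$ distance from $Q(g)$ to the span of $1$ and $\|g\|^2$.

*Step 2: passing to polynomials.* Let $f_1,f_2$ be scalar functions with Gaussian mean zero, and let $S_1,S_2\in\{I,\Theta\}$. By (6) and Minkowski's inequality,
$$\|a^Tf_i(S_ig)\|_{L^4}\le C\|a\|\,\|f_i'(G)\|_{L^4}.$$
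Apply (6) with $k=2$, and use Cauchy–Schwarz in each coordinate of the gradient. For any matrix $M$ this gives
$$\operatorname{Var}\big(f_1(S_1g)^TMf_2(S_2g)\big)\le C\|M\|_F^2\,\|f_1'(G)\|_{L^4}^2\|f_2'(G)\|_{L^4}^2.$$
Polynomials are dense in Gaussian $L^4$, so we can approximate $w'$, and hence $w$, in that norm. The form $\mathcal N$ is continuous in $w\in L^4$. We may therefore assume that $w$ is a finite combination of Hermite polynomials of degrees at least $2$, with $\mathbb Ew(G)^2=1$.

*Step 3: decomposition.* Put $t=\Theta g$. Write column $j$ of $D_{12}$ as $(\Theta D_{12})_{jj}\theta_j+v_j$, with $v_j\perp\theta_j$. Let $Y_{ij}=\langle\theta_i,v_j\rangle$, and let $\Omega$ be the off-diagonal part of $D_{22}$. Both $Y$ and $\Omega$ are bounded and have zero diagonal. By Schur's product inequality and (5), for $k\ge1$,
$$\|\Gamma^{\circ k}\|\le C,\qquad \|\Gamma^{\circ(k+1)}-I\|_F+\|Y\circ\Gamma^{\circ k}\|_F+\|\Omega\circ\Gamma^{\circ k}\|_F\le C\varepsilon_d\sqrt d.\tag{7}$$

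We claim that, up to a constant and $o_{L^2}(\sqrt d)$, $Q(g)$ is the sum of
$$T_1=g^TD_{11}g,\qquad T_2=\sum_jh_\alpha(t_j),$$
$$T_3=2\sum_j\langle v_j,g\rangle w(t_j),\qquad T_4=\sum_{i,j}\Omega_{ij}\,w(t_i)\diamond w(t_j).$$
Here $\diamond$ is the Wick product (Janson, 1997). Two replacements need justification.

First, we replaced the diagonal coefficients by $\alpha_3$ and $\alpha_4$. By (6) and the definition of a profile, the error has variance $o(d)$.

Second, we replaced an ordinary product by a Wick product. By the product formula, the difference is a finite combination of sums
$$\sum_{i,j}\Omega_{ij}\Gamma_{ij}^k\,{:}t_i^{a}t_j^{a'}{:}\qquad(k\ge1,\ a+k\ge2,\ a'+k\ge2).$$
If $a,a'\ge1$, the first bound in (7) shows that the $L^2$ norm is at most $C\|\Omega\circ\Gamma^{\circ k}\|_F=o(\sqrt d)$. If exactly one exponent vanishes, then $k\ge2$. The sum then runs over a single index, with coefficients bounded by $\sum_i|\Omega_{ij}||\Gamma_{ij}|^k\le C\varepsilon_d$, so its norm is again $o(\sqrt d)$. If both exponents vanish, the sum is constant. This proves the claim.

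*Step 4: covariances.* The terms $T_3$ and $T_4$ lie in chaoses of order at least $3$, so they are uncorrelated with $T_1$. By Wick's formula, the covariances of the pairs $(T_2,T_3)$, $(T_2,T_4)$ and $(T_3,T_4)$ are finite combinations of, respectively,
$$\sum_{i,j}Y_{ij}\Gamma_{ij}^a,\qquad \operatorname{tr}(\Gamma^{\circ a}\Omega\Gamma^{\circ a'}),\qquad \big\langle Y\circ\Gamma^{\circ(a-1)},\Omega\Gamma^{\circ a'}\big\rangle_F,$$
with $a,a'\ge2$. All are $O(\varepsilon_dd)$ by (7).

For $T_3$, Wick's formula expresses $\frac14\operatorname{Var}T_3$ as a convex combination, over $a\ge2$, of
$$\sum_{i,j}\big(\langle v_i,v_j\rangle\Gamma_{ij}^a+aY_{ij}Y_{ji}\Gamma_{ij}^{a-1}\big)=\sum_j\|v_j\|^2+o(d).$$
Thus $\operatorname{Var}T_3=4(\|D_{12}\|_F^2-N\alpha_3^2)+o(d)$.

For $T_4$, each Wick pairing contributes a multiple of
$$\sum_{i,j,k,l}\Omega_{ij}\Omega_{kl}\Gamma_{ik}^{e_1}\Gamma_{il}^{e_2}\Gamma_{jk}^{e_3}\Gamma_{jl}^{e_4},$$
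where every index carries a total exponent of at least $2$. There are three cases.

- Two exponents vanish. Then $e_2=e_3=0$ or $e_1=e_4=0$, and (7) gives $\|\Omega\|_F^2+o(d)$. These pairings have total weight $2(\mathbb Ew(G)^2)^2=2$.
- One exponent vanishes, say $e_3$. Then $e_1,e_4\ge2$, and by (7) the sum is $\sum_{i,l}\Gamma_{il}^{e_2}\Omega_{il}^2+o(d)=o(d)$.
- No exponent vanishes. For $i\ne j$, the vectors $(\Gamma_{ik}^{e_1}\Gamma_{jk}^{e_3})_k$ and $(\Gamma_{il}^{e_2}\Gamma_{jl}^{e_4})_l$ have norm $O(\varepsilon_d)$. The sum is at most $C\varepsilon_d^2\sum_{i,j}|\Omega_{ij}|\le C\varepsilon_d^2d^{3/2}=o(d)$.

Hence $\operatorname{Var}T_4=2(\|D_{22}\|_F^2-N\alpha_4^2)+o(d)$.

The second-chaos part of $T_1+T_2$ is the quadratic form of $D_{11}+\ell_\alpha\Theta^T\Theta$. Projecting out $\|g\|^2$ removes the trace of this matrix. The variance that remains is
$$2\|D_{11}\|_F^2+d\big(-2\alpha_1^2+4\ell_\alpha\alpha_2+2\psi_1\ell_\alpha^2\big)+o(d).$$
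For $a=1$ and for $a\ge3$, (5) gives $\sum_{i,j}\Gamma_{ij}^a=N+o(d)$. The other chaoses of $T_2$ therefore contribute $N(\mathbb Eh_\alpha(G)^2-2\ell_\alpha^2)+o(d)$. Adding the four contributions proves the lemma. ∎

We now connect the $2\times2$ functions of Section 3 to large matrices. For continuous $f_1,f_2,f_3$, define the *lift*
$$M=\begin{pmatrix}f_1&\sqrt\omega f_2\\ \sqrt\omega f_2&f_3\end{pmatrix}\ \longmapsto\ M[\Theta]=\begin{pmatrix}f_1(\Theta^T\Theta)&\Theta^Tf_2(\Gamma)\\ f_2(\Gamma)\Theta&f_3(\Gamma)\end{pmatrix}.$$
By the singular value decomposition, lifting commutes with inversion, and $\frac1d\operatorname{tr}(M[\Theta]M'[\Theta])\to\langle MM'\rangle$. By (5), $M[\Theta]$ has profile $\alpha(M)$. Lemma 3 then shows that $\mathcal C$ is positive semidefinite on such functions.

Let $\Xi$ have rows $\xi_i^T=\xi(x_i)^T$. Put
$$S=\Xi^T\Xi/d,\qquad T=[\zeta\Theta,\ I_N],\qquad \eta_d=Nn\lambda/(d\mu_*)^2\to\eta.$$
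For $u\in[0,1]$, define
$$L_u=T^TT/\eta_d+uF_1^2\Pi[\Theta],\qquad c_u=1+u\tau^2,\qquad A_u=(I+L_uS/c_u)^{-1}L_u.$$
Then $0\preceq A_u\preceq L_u$, and $L_u-\Lambda_u[\Theta]\to0$ in operator norm.

**Lemma 4.** *For fixed $u,v\in[0,1]$, $\ \frac1d\operatorname{Cov}_x(\xi^TA_u\xi,\xi^TA_v\xi)\xrightarrow{P}K(u,v)$.*

*Proof.* A superscript $(i)$ means that sample $i$ is omitted. Put $l_{u,i}=\xi_i^TA_u^{(i)}\xi_i/d$. The Sherman–Morrison formula gives
$$A_u=A_u^{(i)}-\frac{A_u^{(i)}\xi_i\xi_i^TA_u^{(i)}}{d(c_u+l_{u,i})},\qquad \frac{A_u\xi_i}{c_u}=\frac{A_u^{(i)}\xi_i}{c_u+l_{u,i}}.\tag{8}$$
By (8), Lemma 1(b) and the Efron–Stein inequality, the quantities
$$\tfrac1d\operatorname{tr}(DA_u),\qquad \tfrac1d\operatorname{tr}(A_uA_v),\qquad a^TA_ua'$$
have variance $O(1/d)$, for deterministic bounded $D$ and unit vectors $a,a'$. If $D$ is bounded and independent of $\xi_i$, then $\xi_i^TD\xi_i/d$ is bounded, and by Lemma 1 it equals $\frac1d\operatorname{tr}D+o_{L^2}(1)$.

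Let $\delta_u=\frac1d\mathbb E\operatorname{tr}A_u$, $\bar b_u=\psi_2/(c_u+\delta_u)$ and $\bar A_u=(I+\bar b_uL_u)^{-1}L_u$. The resolvent identity reads $A_u-\bar A_u=A_u(\bar b_uI-S/c_u)\bar A_u$. With (8), it gives, for any $D$,
$$\frac1d\operatorname{tr}\big((A_u-\bar A_u)D\big)=\frac{\bar b_u}d\operatorname{tr}(A_u\bar A_uD)-\frac1{d^2}\sum_i\frac{\xi_i^T\bar A_uDA_u^{(i)}\xi_i}{c_u+l_{u,i}}.\tag{9}$$
For deterministic bounded $D$, the right side has expectation $o(1)$.

Taking $D=I$ gives $c_u\bar b_u+\frac1d\operatorname{tr}(\bar b_u\bar A_u)\to\psi_2$, so $\bar b_u\to b_u$ by (1). Taking $D=\mathbb EA_u-\bar A_u$ gives $\|\mathbb EA_u-\bar A_u\|_F^2=o(d)$. Together with the variance bounds, this shows that $A_u$ has profile $\alpha(P_u)/b_u$, in probability.

Finally take $D=A_v$ in (9), and expand it by (8) inside the $i$th summand. The part containing $A_v^{(i)}$ alone cancels the first term on the right. With $k=\langle P_uP_v\rangle$ and $\Upsilon=\frac1d\mathbb E\operatorname{tr}(A_uA_v)$, what remains is
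$$\Upsilon-\frac k{b_ub_v}=\frac{b_ub_v}{\psi_2}\cdot\frac k{b_ub_v}\cdot\Upsilon+o(1).$$
Since $k\le\langle P_u\rangle<\psi_2$, we obtain $b_ub_v\Upsilon\to k+k^2/(\psi_2-k)$. Lemma 3 and polarization give (2). ∎

We can now prove the proposition. The rows of $\Xi$ are independent and sub-Gaussian by Lemma 1(b). So $\|S\|\le C$ with probability tending to one, and we work on that event. There $(I+L_uS/c_u)^{-1}=I-A_uS/c_u$ is bounded, and hence so is $\partial_u^2A_u$ on $[0,1]$. Differentiating at zero gives
$$B:=\partial_uA_u|_{u=0}=F_1^2(I-A_0S)\Pi[\Theta](I-SA_0)+\tau^2A_0SA_0,$$
where $A_0=T^T(TST^T+\eta_dI)^{-1}T$.

Thus $\|B-(A_u-A_0)/u\|\le Cu$. Apply Lemma 4 to these difference quotients, control the remainder by Lemma 1(b), and let $u\downarrow0$. It follows that $1/d$ times the covariance matrix of $(\xi^TA_0\xi,\xi^TB\xi)$ tends in probability to $(K_{ij})$.

It remains to restore the mean $\mu_0$. Put $T_+=[(\mu_0/\mu_*)\mathbf 1,\ T]$, $\Xi_+=[\mathbf 1,\ \Xi]$ and $S_+=\Xi_+^T\Xi_+/d$, so that $z=\mu_*T_+\xi_+$. Let
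$$A_+=T_+^T(T_+S_+T_+^T+\eta_dI)^{-1}T_+.$$
If $T_+^Ta=(a_0,T^Ta)$, then $|a_0|\sqrt n\le\|\Xi_+T_+^Ta\|+C\sqrt d\|a\|$. Therefore $T_+T_+^T\preceq C(T_+S_+T_+^T+\eta_dI)$, and $A_+$ is bounded.

Let $\iota$ embed $\mathbb R^d$ as the $x$ block of $\xi_+$. The definitions give $l=Q_{A_+}/d$ and
$$f(x)-\hat f(x)=\frac{\xi_+(x)^TL\,\mathbf e}{\sqrt d},\tag{10}$$
where
$$L=\Big[F_1(I-A_+S_+)\iota,\ -\tau A_+\Xi_+^T/\sqrt d\Big],\qquad \mathbf e=\big(\sqrt d\,\beta/F_1,\ \epsilon/\tau\big).$$
The noise block is omitted if $\tau=0$. The matrix $L$ is bounded and $\mathbb E\,\mathbf e\mathbf e^T=I$, so $r=Q_{B_+}/d$ with $B_+=LL^T$.

After padding, $T_+-T$ and $S_+-S$ have rank $O(1)$. Hence $A_+-A_0$ and $B_+-B$ have rank $O(1)$, and therefore Frobenius norm $O(1)$. By Lemma 1(b), they do not change the limiting covariance.

Pass to a subsequence on which these bounds and limits hold almost surely. Put $\tilde l=\sqrt d(l-\mathbb E_xl)$ and $\tilde r=\sqrt d(r-\mathbb E_xr)$. For fixed $t_0,t_1$ and any sequence $1\le a=o(\sqrt d)$, Lemma 2 gives
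$$\log\mathbb E_xe^{a(t_0\tilde l+t_1\tilde r)}=\frac{a^2}2\Big(\sum_{i,j}K_{ij}t_it_j+o(1)\Big).\tag{11}$$
The case $a=1$ proves the Gaussian limit.

Positivity of $K_{00}$ follows from (2) and $\mathcal C\succeq0$. For $K_{11}$, expand the fraction in (2) as a geometric series in $k=\langle P_uP_v\rangle$. This writes $K$ as a sum of three smooth positive semidefinite kernels: positive multiples of $k^2/(b_ub_v)$ and $k^3/(b_ub_v)$, and a remainder.

If $K_{11}=0$, each of these kernels has zero mixed derivative at the origin. By Cauchy–Schwarz, each then has zero first derivative. So $2\dot k/k=\dot b/b=3\dot k/k$, where a dot denotes $\partial_u$ at the origin, and this forces $\dot b=0$. But differentiating (1) gives $\dot b<0$, because $F_1>0$. ∎

### Proof of Proposition 2

We first show that the realized risk can be replaced by $r$. Let $\mathcal A$ be label-free with $\mathbb P_x(\mathcal A)\ge p$, and put
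$$M_{\mathcal A}=\mathbb E_x[\xi_+\xi_+^T\mid\mathcal A]-\mathbb E_x\xi_+\xi_+^T.$$
Hölder's inequality and Lemma 1(b) give $|\operatorname{tr}(DM_{\mathcal A})|\le Ckp^{-1/k}\|D\|_F$ for every symmetric $D$. Taking $k=2+\log(1/p)$ yields $\|M_{\mathcal A}\|_F\le C(1+\log(1/p))$.

By (10),
$$R_{RF}(\mathcal A)-R_{RF}=\mathbf e^TL^TM_{\mathcal A}L\,\mathbf e/d.$$
The vector $\mathbf e$ is independent of $(X,\Theta)$. It satisfies $\operatorname{Var}(\mathbf e^TD\mathbf e)\le C\|D\|_F^2$, by (6) and the fourth moment of the noise. Hence
$$R_{RF}(\mathcal A)-R_{RF}=\frac{\mathbb E_x[\tilde r\mid\mathcal A]}{\sqrt d}+O_P\Big(\frac{1+\log(1/p)}d\Big).\tag{12}$$
Under the assumptions on $p$, the remainder is $o_P(e(p)/\sqrt d)$.

*Item 2.* Put $Y_0=\tilde l/\sqrt{K_{00}}$ and $Y_1=\tilde r-\gamma\sqrt{K_{11}}\,Y_0$. In the quadratic form of (11), these two variables are uncorrelated, with variances $1$ and at most $K_{11}$. The region $\mathcal A_p$ is a lower level set of $Y_0$. By (12), it suffices to show
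$$\mathbb E_x[Y_0\mid\mathcal A_p]/e(p)\to-1,\qquad \mathbb E_x[Y_1\mid\mathcal A_p]/e(p)\to0.\tag{13}$$
Passing to a subsequence, assume that $p_d$ converges. If its limit is positive, (13) follows from the joint Gaussian limit and the uniform integrability given by (11).

If $p_d\to0$, take $a=\sqrt{2\log(1/p)}\sim e(p)$. By (11) and the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998), for fixed $t>0$,
$$a^{-2}\log\mathbb P_x(Y_0<-ta)\to-t^2/2.$$
So for each $t<1$, eventually $Y_0\le-ta$ on $\mathcal A_p$. On the other hand, Jensen's inequality and (11) give, for fixed real $s$,
$$\frac{\mathbb E_x[-Y_0+sY_1\mid\mathcal A_p]}a\le\frac1{a^2}\log\frac{\mathbb E_xe^{a(-Y_0+sY_1)}}p\le1+\frac{s^2K_{11}}2+o(1).$$
The choice $s=0$ proves the first limit in (13). Subtracting it, dividing by $|s|$ and letting $s\to0$ from both sides proves the second.

*Item 1.* Among regions of measure at least $p$, the conditional mean of $\tilde r$ is smallest on a lower level set of measure $p$, and largest on an upper one. Apply the first limit in (13) with $\pm\tilde r/\sqrt{K_{11}}$ in place of $Y_0$, and use (12).

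*Item 3.* If the claim failed, it would fail along sequences $c_j\to0$ and $d_j\to\infty$ with $c_jd_j\to\infty$. This contradicts item 2 with $p_{d_j}=e^{-c_jd_j}$. ∎

### Proof of Proposition 3

With $D=(I+ubF_1^2\Pi)^{-1}$, the Sherman–Morrison formula gives
$$(I+b\Lambda_u)^{-1}=D-\frac{D\mathbf v\mathbf v^TD}{\eta/b+\mathbf v^TD\mathbf v}.$$
Since $\mathbf v^TD\mathbf v\ge1$, this expression is smooth through $\eta=0$ for $b>0$. At $\eta=u=0$, $P_0$ becomes the projection $P=\mathbf v\mathbf v^T/\|\mathbf v\|^2$, and $\langle P\rangle=\psi_1$. By the implicit function theorem, $b_u$ and $K$ extend smoothly to $\eta=0$, with $b:=b_0=\psi_2-\psi_1$. We compute at that point.

Let $g(\omega)=(1+\zeta^2\omega)^{-1}$. The Marchenko–Pastur equation is (3), with $m=\int g\,d\pi_1$ and $q=\int g\,d\pi_2$. Differentiating it in $\zeta^2$ gives $\int g^2d\pi_1=m_2$ and
$$\Delta:=m-m_2=(1-m)qm_2/m.$$

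Put $B_0=(I-P)\Pi(I-P)=g\,(I-P)$. Then $PB_0=0$, $\langle B_0\rangle=m$ and $\langle B_0^2\rangle=m_2$. Differentiating in $u$ gives
$$\dot P=bF_1^2B_0,\qquad \dot b=-b(F_1^2m+\tau^2).$$
Substituting into (2), we find
$$K_{00}=\frac{\mathcal C(P,P)+2\psi_1^2/b}{b^2},\qquad K_{01}=\frac{F_1^2\,\mathcal C(P,B_0)}b+(F_1^2m+\tau^2)K_{00},\tag{14}$$
and $K_{11}=F_1^4\,\mathcal C(B_0,B_0)+O(1/\psi_2)$ as $\psi_2\to\infty$. Since $\dot b<0$, the earlier positivity argument still gives $K_{11}>0$. So $\gamma_0$ exists.

For the present activations, $w(t)=(|t|-\sqrt{2/\pi})/\sqrt{1-2/\pi}$. This function is even, with $\mathbb E[G^2w(G)^2]=3$ and $\mathbb Ew(G)^4=3+\nu$. Hence $\ell_\alpha=\alpha_4$ and
$$\mathcal N(\alpha,\alpha')=-2\alpha_1\alpha_1'+2(\alpha_4\alpha_2'+\alpha_4'\alpha_2)+\psi_1(8\alpha_3\alpha_3'+\nu\alpha_4\alpha_4').$$
Using (3), the two profiles are
$$\alpha(P)=\Big(1-m,\ m(1-m),\ \frac{1-q}\zeta,\ q\Big),$$
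$$\alpha(B_0)=\Big(m_2,\ -(1-m)(1+q)m_2,\ -\frac\Delta{\zeta\psi_1},\ \frac\Delta{\psi_1}\Big).$$
Since $(1-q)/\zeta^2=qm$, we obtain
$$\mathcal C(P,B_0)=(1-m)m_2\big[-2-2q(1+q)+2q(1-q)-8q^2+\nu q^2/m\big]=-U.$$
The same substitution gives $\mathcal C(P,P)=V$ and $\mathcal C(B_0,B_0)=W$. Now (14) proves the criterion (4).

We have $U>0$ exactly when $12m+2m(1+\zeta^2m)^2>\nu$. The left side increases in $m$, and $m$ decreases from $1$ to $0$ as $\psi_1$ goes from $0$ to $\infty$. So $U>0$ exactly when $\psi_1<\psi_c$. Since $V\ge0$, the right side of (4) decreases from $\infty$ to $0$ as $\psi_2$ grows. This proves item 1.

Item 2 follows from (14) and the expansion of $K_{11}$, since $VW\ge U^2>0$.

For item 3, let $\zeta\to\infty$ with $\psi_1<1$. By (3), $m\ge1-\psi_1$, so $q\to0$. Hence $m$ and $m_2$ tend to $1-\psi_1$, and $\Delta=O(q)$. Each of $U$, $V$ and $W$ therefore tends to $2\psi_1(1-\psi_1)$. ∎

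### Proof of Proposition 4

Put $a_1=\mu_1^2/(\psi_2\lambda)$ and $a_0=1+\mu_*^2/(\psi_2\lambda)$, and let $\psi_1\to\infty$. On the support of $\pi_1$ we have $\omega=\psi_1+O(\sqrt{\psi_1})$. There, the entries of $P=I-(I+b\Lambda_u)^{-1}$ satisfy
$$P_{11}=\chi+O(\psi_1^{-1/2}),\qquad P_{12}=O(\psi_1^{-1/2}),\qquad P_{22}=O(\psi_1^{-1}),$$
where
$$\chi=\frac{b(a_1+uF_1^2)}{1+b(a_1+uF_1^2)}.$$
At $\omega=0$ we have $P_{22}=b/(\eta+b)$.

It follows that $\langle P\rangle\to\chi+(a_0-1)b$. The profile satisfies $\alpha_1\to\chi$, $\alpha_2=O(1)$ and $\alpha_3,\alpha_4=O(1/\psi_1)$. For a second pair $(u',b')$, we get $\langle PP'\rangle\to\chi\chi'$ and $\mathcal C(P,P')\to0$.

The entries of $P$ are rational in $(u,b)$, with denominators bounded away from zero. All these estimates therefore hold locally uniformly together with their derivatives. By the implicit function theorem, $K$ and its derivatives converge to those of
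$$K^\infty(u,v)=\frac{2\chi_u^2\chi_v^2}{b_ub_v(\psi_2-\chi_u\chi_v)},\qquad\text{where } (a_0+u\tau^2)b_u+\chi_u=\psi_2.$$

*Item 1.* At $\lambda=\lambda^{opt}$ we have $F_1^2/a_1=\tau^2/a_0=:c>0$. The solution is $b_u=b_0/(1+cu)$ and $\chi_u=\chi_0$. Hence
$$K^\infty(u,v)=K^\infty(0,0)(1+cu)(1+cv),$$
which gives $\gamma\to1$.

*Item 2.* Rescaling $u$ shows that $\gamma$ depends on $(F_1,\tau)$ only through $\rho$, so take $\tau=1$. At $F_1=0$ we have $\dot b<0$ and $\dot\chi/\chi=(1-\chi)\dot b/b$. Therefore
$$\frac{K^\infty_{01}}{K^\infty_{00}}=\frac{\dot b}b\left[(1-\chi)\Big(2+\frac{\chi^2}{\psi_2-\chi^2}\Big)-1\right].$$
The bracket is positive because $\chi<\psi_2\le1/2$. So $K^\infty_{01}<0$ at $F_1=0$, and by continuity the same holds for all small $F_1>0$. ∎
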